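# SPARSITY WITHOUT A LOGARITHM, AND LEAST FAVOURABLE PAIRS, IN THE SPEKTOR-LORD-WILLIS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sphere size distributions with sparse singular function expansions are estimated from linear sections. When the coefficients alternate in sign and lie in the unit ball of $\ell_1$, the ideal risk of a keep-or-kill oracle is attained up to an absolute constant, with no logarithmic factor. For arbitrary known signs in a dyadic band of frequencies below a multiple of $\sqrt{n/\log n}$, the best factor is of order $\log(2+J)$, where $J$ counts neighbouring coefficients of equal sign. Over weighted $\ell_p$ bodies with $0<p\le1$, smoothness $0<a<2/p-1$ and radius at most one, the minimax risk is found with its exact constant. One randomly placed pair of neighbouring singular functions is asymptotically least favourable.

**Keywords:** Poisson inverse problem, oracle inequality, exact minimax constant, sparsity, stereology.

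**Mathematics Subject Classification:** 62G05, 62C20, 65J22.

## 1. INTRODUCTION

Let $d\mu(x)=x\,dx$ and $d\lambda(y)=y\,dy$ on $[0,1]$. A function $f\in L^2([0,1],\mu)$ is to be recovered from a Poisson process whose intensity with respect to $\lambda$ is $nKf$, where

$$(Kf)(y)=2\int_y^1f(x)\,d\mu(x).$$

This is the Spektor-Lord-Willis (SLW) problem: $f$ describes the radii of spheres hidden in an opaque body, and the data are the half-lengths of their chords along a linear probe. See [5, 14] for its history and applications. Throughout, $\omega_\nu=2\nu+1$. The following was proved in [5].

**Proposition 1.1.** *The functions $\phi_\nu(x)=2\sin(\omega_\nu\pi x^2/2)$ and $\psi_\nu(y)=2\cos(\omega_\nu\pi y^2/2)$, $\nu\ge0$, form orthonormal bases of $L^2(\mu)$ and $L^2(\lambda)$, and $K\phi_\nu=2\psi_\nu/(\pi\omega_\nu)$.*

We write $f=\phi_0+\sum_{\nu\ge1}c_\nu\phi_\nu$ and consider the classes

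$$\mathcal W=\Big\{f:\sum_{\nu\ge1}|c_\nu|\le1\Big\},\qquad \mathcal F^p_{a,C}=\Big\{f:\sum_{\nu\ge1}\omega_\nu^{ap}|c_\nu|^p\le C^p\Big\}.$$

The ellipsoids of [5, 14] correspond to $p=2$. We shall study the sparse range

$$0<p\le1,\qquad 0<a<2/p-1,\qquad 0<C\le1,\tag{1.1}$$

in which $\mathcal F^p_{a,C}\subset\mathcal W$. Since $|\psi_\nu|\le\omega_\nu\psi_0$, one has $Kf\ge0$ on $\mathcal W$. Since $|\phi_\nu|\le\omega_\nu\phi_0$, the members of $\mathcal F^p_{a,C}$ are themselves nonnegative when (1.1) holds with $a\ge1$. For $a<1$ they need not be.

For a sequence $s$ of signs, let $\mathcal W(s)$ and $\mathcal F^p_{a,C}(s)$ be the subclasses on which $s_\nu c_\nu\ge0$ for all $\nu\ge1$. Put

$$\mathcal P(s)=\{\nu\ge1:s_\nu=s_{\nu+1}\},\qquad J_m(s)=\#\big(\mathcal P(s)\cap[m,2m-2]\big).$$

The risk is $M(\tilde f,f)=E_f\|\tilde f-f\|^2$, with the norm of $L^2(\mu)$, and $R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}M(\tilde f,f)$.

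For $p=2$ and $a>1/2$, Dudek and Szkutnik [5] obtained the upper bound $n^{-2a/(2a+3)}$. Their lower bound lost a logarithm, because $\psi_0(1)=0$ and $\int\psi_k^2/\psi_0\,d\lambda\asymp\log k$. Szkutnik [14] closed the gap by using the pairs $\phi_k+\phi_{k+1}$, for which this logarithm cancels. Wavelet methods and Besov classes were later studied in [2].

Under sparsity another logarithm is expected. The unbiased empirical estimator of $c_\nu$ has variance of order $\nu^2/n$, so an oracle that keeps or discards each coefficient has risk of order

$$\mathcal I_n(f)=\sum_{\nu\ge1}\min(c_\nu^2,\nu^2/n).$$

With $m$ independent Gaussian coefficients, mimicking the oracle costs a factor of order $\log m$ [3], and knowing the signs does not help [4]. The same factor enters the sparse minimax rates in inverse problems [7]. Johnstone and Silverman [8] extended the oracle inequality to correlated noise. Their lower bound involves the conditional variance of one coordinate given the others, so it is weakened by exactly the kind of excess information met in [5].

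In this note we show that in the SLW problem the two logarithms offset each other, and that the pairs of [14] are the only obstacle to this.

- If the signs alternate, $\mathcal I_n(f)+1/n$ is attained on $\mathcal W(s)$ up to an absolute constant.
- In the band $m\le\nu<2m$, with $n\ge4m^2\log(m+2)$, the cost of mimicking the oracle is of order $\log(2+J_m(s))$.
- Under (1.1), every rate $((\log n)^\beta/n)^{a/(a+1)}$ with $0\le\beta\le1$ is the minimax rate for some $s$.
- Under (1.1), a randomly placed pair gives $R_n(\mathcal F^p_{a,C})$ with its exact asymptotic constant. On these classes the construction of [14] therefore cannot be improved at all.

Several ideas have precedents in Gaussian models. Correlation can help in sparse problems [6, 10], neighbouring signals can cancel [9], and sign constraints can regularize [13]. Neighbouring coefficients are used for thresholding in [1]. To our knowledge, the results above do not follow from these works.

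## 2. THE RESULTS FOR KNOWN SIGNS

Substitute $u=\pi(1-y^2)/2$ and put $\theta_\nu=(-1)^\nu c_\nu/\omega_\nu$. By Proposition 1.1, the data become a Poisson process $\mathcal N$ on $[0,\pi/2]$ with Lebesgue intensity $4nG/\pi^2$, where

$$G(u)=\sin u+\sum_{\nu\ge1}\theta_\nu\sin\omega_\nu u,\qquad |G(u)-\sin u|\le\sin u\sum_{\nu\ge1}|c_\nu|.$$

Write $\kappa=1+\sum_{\nu\ge1}|c_\nu|$, so that $\kappa\le2$ on $\mathcal W$. The statistic $Y_\nu=(\pi/n)\int\sin\omega_\nu u\,d\mathcal N(u)$ is unbiased for $\theta_\nu$.

For a summable real sequence $v$ on $\mathbb Z$, define $P_v(u)=\sum_jv_je^{2\mathrm iju}$ and

$$V(v)=\int_0^{\pi/2}|P_v(u)|^2\sin u\,du=\sum_{i,j}v_iv_j\rho_{i-j},\qquad \rho_d=\frac1{1-4d^2}.$$

If $v$ is supported in $|j|<k$, put $\langle v,Y\rangle_k=\sum_jv_jY_{k+j}$. From $G(u)\le\kappa\sin u$ we get

$$\operatorname{Var}\langle v,Y\rangle_k\le\frac{2\kappa}{n}\sum_{i,j}v_iv_j(\rho_{i-j}-\rho_{2k+1+i+j})\le\frac8nV(v).\tag{2.1}$$

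We shall use Bernstein's inequality for $X=\int h\,d\mathcal N$ (see [12]):

$$\Pr(|X-EX|\ge t)\le2\exp\Big(-\frac{t^2}{2\operatorname{Var}X+2t\|h\|_\infty/3}\Big).\tag{2.2}$$

The implied constants are absolute up to and including Theorem 2.3.

We reweight the pair of [14] so that the cancellation is exact. Let $\chi_k=\omega_k\phi_k+\omega_{k+1}\phi_{k+1}$. Adding $\tau\chi_k$ to $f$ changes $G$ by

$$\pm2\tau\sin u\,\cos\big(2(k+1)u\big).\tag{2.3}$$

**Lemma 2.1.** *(a) Let $s$ be arbitrary, $k\ge1$ and $0<\tau\le\min\{n^{-1/2},(4\omega_{k+1})^{-1}\}$. There are two functions in $\mathcal W(s)$, with $|c_\nu|\le\tau\omega_\nu$ for $\nu=k,k+1$ and $c_\nu=0$ for all other $\nu\ge1$, such that every estimator has risk $\gtrsim k^2\tau^2$ at one of them.*

*(b) For each $\varepsilon\in(0,1)$ there are $N_0$ and $\tau_0\in(0,1/4]$ with the following property. Let $k_1,\dots,k_N\ge m$ differ pairwise by at least two, and let $f_i=\phi_0\pm\tau\chi_{k_i}$, with any fixed signs. If $N\ge N_0$, $\tau\le\tau_0$ and $4n\tau^2/\pi^2\le(1-\varepsilon)\log N$, then every estimator satisfies*

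$$\max_iM(\tilde f,f_i)\ge2(1-\varepsilon)\omega_m^2\tau^2.$$

*Proof.* (a) If $s_k=s_{k+1}$, take $\phi_0$ and $\phi_0+s_k\tau\chi_k$. Otherwise take $\phi_0+s_k\tau\omega_k\phi_k$ and $\phi_0+s_{k+1}\tau\omega_{k+1}\phi_{k+1}$. In both cases the difference is $\pm\tau\chi_k$. The two functions $G$ are at least $\frac12\sin u$, and they differ by at most $2\tau\sin u$. Hence the Hellinger affinity of the two processes is at least $\exp(-O(n\tau^2))$, and Le Cam's two-point bound applies.

(b) We use the usual strong converse argument. Let $\Lambda_i$ be the likelihood ratio of $f_i$ to $\phi_0$, and let $h(u)=\pm2\tau\cos(2(k_i+1)u)$ be the relative change of the intensity in (2.3). Under $f_i$, the mean of $\log\Lambda_i$ is

$$\frac{4n}{\pi^2}\int_0^{\pi/2}\{(1+h)\log(1+h)-h\}\sin u\,du=\frac{4n\tau^2}{\pi^2}(1+\rho_{2k_i+2})(1+O(\tau)).$$

For small $\tau_0$ this is at most $(1-\varepsilon/2)\log N$. The variance is $O(n\tau^2)=O(\log N)$. By Chebyshev's inequality, $\Lambda_i>N^{1-\varepsilon/4}$ has probability $O(1/(\varepsilon^2\log N))$ under $f_i$.

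Draw an index $\iota$ uniformly, and put $\bar\Lambda=N^{-1}\sum_i\Lambda_i$. Under the resulting mixture,

$$\Pr(\bar\Lambda<N^{-\varepsilon/8})=E_{\phi_0}\big[\bar\Lambda\,\mathbf 1\{\bar\Lambda<N^{-\varepsilon/8}\}\big]\le N^{-\varepsilon/8}.$$

Outside the two exceptional events, the posterior probabilities $\pi_i=\Lambda_i/(N\bar\Lambda)$ satisfy $\pi_\iota\le N^{-\varepsilon/8}$. Thus $E\sum_i\pi_i^2=E\pi_\iota\le\varepsilon$ if $N_0$ is large. The $\chi_{k_i}$ are orthogonal, so the Bayes risk is

$$\tau^2E\sum_i\pi_i(1-\pi_i)\|\chi_{k_i}\|^2\ge2(1-\varepsilon)\omega_m^2\tau^2.\qquad\square$$

The upper bound rests on the following observation. A suitable average of $2^\ell$ neighbouring $Y_\nu$ has variance of order $1/(n\ell)$, although it gives full weight to the central one. False alarms then have probability polynomially small in the window length, even at a constant threshold.

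**Lemma 2.2.** *Let $s$ be arbitrary, $m\ge1$, $L\ge1$ and $m^2L\le n$. There is an estimator $\hat f$ such that, for all $f\in\mathcal W(s)\cup\mathcal W(-s)$,*

$$M(\hat f,f)\lesssim\frac1n+\frac{e^{-L}}n\sum_{\nu\in\mathcal P(s),\ \nu<2m}\nu^2+\sum_{1\le\nu\le m}\min\Big(c_\nu^2,\frac{L\nu^2}n\Big)+\sum_{\nu>m}c_\nu^2.$$

*Proof.* Put $w=\sqrt n\,\theta$, $Z=\sqrt n\,Y$ and $\zeta=Z-w$. For $\ell\ge0$, define

$$v^\ell_j=\frac1{\ell+1}\sum_{i=0}^\ell\big(1-2^{-i}|j|\big)_+.$$

Then $v^\ell_0=1$, $0\le v^\ell\le1$, and $v^\ell$ is supported in $|j|<2^\ell$. The $i$th summand corresponds to a Fejér kernel, which lies between $0$ and $\min(2^i,2^{-i}/\sin^2u)$. Therefore

$$0\le P_{v^\ell}(u)\le\frac{\min(2^{\ell+1},4/\sin u)}{\ell+1},\qquad V(v^\ell)\lesssim\frac1{\ell+1}.$$

For $1\le k\le m$, let $W_{k,\ell}=\{j:|j-k|<2^\ell\}$. Call $\ell$ *admissible* for $k$ if

- $2^{\ell+1}\le k+1$, which implies $W_{k,\ell}\subset(k/2,3k/2)$, and
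- $W_{k,\ell}$ contains no pair $\{\nu,\nu+1\}$ with $\nu\in\mathcal P(s)$.

The value $\ell=0$ is always admissible. On an admissible window $w$ does not change sign, so

$$|w_k|\le|\langle v^\ell,w\rangle_k|\le\sum_{j\in W_{k,\ell}}|w_j|.\tag{2.4}$$

The variable $\langle v^\ell,Z\rangle_k$ is the integral against $\mathcal N$ of a function bounded by a multiple of $2^\ell/((\ell+1)\sqrt n)\le1/((\ell+1)\sqrt L)$. Hence (2.1) and (2.2) give an absolute $\gamma>0$ such that

$$\Pr\big(|\langle v^\ell,\zeta\rangle_k|\ge z\sqrt L\big)\le2e^{-\gamma(\ell+1)zL},\qquad z\ge1.\tag{2.5}$$

Fix $A=\max(1,6/\gamma)$. *Keep* the index $k\le m$ if $|\langle v^\ell,Z\rangle_k|>2A\sqrt L$ for **every** admissible $\ell$. Estimate $w_k$ by $Z_k$ if $k$ is kept, and by zero for all other $k\ge1$. The loss is then

$$\frac1n\sum_{k\text{ kept}}\omega_k^2\zeta_k^2+\frac1n\sum_{k\le m\text{ not kept}}\omega_k^2w_k^2+\sum_{k>m}c_k^2.$$

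Consider the second sum. If $|w_k|>4A\sqrt L$ and $k$ is not kept, then (2.4) shows that $|\langle v^\ell,\zeta\rangle_k|\ge|w_k|/2$ for some admissible $\ell$. By (2.5), this has probability at most $4e^{-\gamma|w_k|/2}$. So in all cases

$$w_k^2\Pr(k\text{ not kept})\lesssim\min(w_k^2,L),$$

which gives the third term of the asserted bound.

For the first sum, let $\ell_k$ be the smallest $\ell\ge0$ that either is not admissible or satisfies $\sum_{j\in W_{k,\ell}}|w_j|>1$. This number is not random. If $\ell_k\ge1$, then (2.4) and (2.5) at level $\ell_k-1$ give $\Pr(k\text{ kept})\le2e^{-6\ell_kL}$. For $\ell_k=0$ this bound is trivial. The second and fourth cumulants of $\zeta_k$ are bounded, so the Cauchy-Schwarz inequality yields

$$E\big[\zeta_k^2\mathbf 1\{k\text{ kept}\}\big]\lesssim e^{-3\ell_kL}.$$

It remains to bound $\sum_{k\le m}k^2e^{-3\ell_kL}$. Each $k$ is of one of three types.

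(i) $2^{\ell_k+1}>k+1$. Then $e^{-3\ell_k}\le16k^{-4}$, and these indices contribute $O(1)$.

(ii) The size condition holds, but $W_{k,\ell_k}$ contains $\nu$ and $\nu+1$ for some $\nu\in\mathcal P(s)$. Then $\ell_k\ge1$, $k<2\nu$ and $\nu<2m$. Given $\nu$ and $\ell_k=\ell$, there are at most $2^{\ell+1}$ such $k$. The contribution of $\nu$ is therefore

$$\lesssim\nu^2\sum_{\ell\ge1}2^\ell e^{-3\ell L}\lesssim\nu^2e^{-L}.$$

(iii) The level $\ell=\ell_k$ is admissible and $\sum_{j\in W_{k,\ell}}|w_j|>1$. By the Cauchy-Schwarz inequality,

$$2^{\ell+1}\sum_{j\in W_{k,\ell}}\min(w_j^2,1)\ge1.$$

Each $j$ lies in at most $2^{\ell+1}$ windows of level $\ell$, and $k<2j$ for each of them. These indices contribute

$$\lesssim\sum_{\ell\ge0}4^\ell e^{-3\ell}\sum_{j<2m}j^2\min(w_j^2,1)\lesssim n\sum_{j<2m}\min(c_j^2,j^2/n).$$

Adding the three bounds and dividing by $n$ proves the lemma. $\square$

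Let $\mathcal W_m(s)$ consist of those $f\in\mathcal W(s)$ for which $c_\nu=0$ whenever $\nu\ge1$ lies outside $[m,2m)$.

**Theorem 2.3.** *(a) Let $s_\nu=(-1)^\nu$. For every $n\ge1$ there is an estimator $\hat f$ such that*

$$M(\hat f,f)\lesssim\frac1n+\mathcal I_n(f)\qquad\text{for all }f\in\mathcal W(s)\cup\mathcal W(-s).$$

*(b) For every $s$, every $m\ge2$ and every $n\ge4m^2\log(m+2)$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal W_m(s)}\frac{M(\tilde f,f)}{m^2/n+\mathcal I_n(f)}\asymp\log\big(2+J_m(s)\big).$$

*All implied constants are absolute.*

*Proof.* (a) Here $\mathcal P(s)$ is empty. Apply Lemma 2.2 with $L=1$ and $m=\lfloor\sqrt n\rfloor$, and note that $c_\nu^2\le1<\nu^2/n$ for $\nu>m$.

(b) Write $J=J_m(s)$, so that $J\le m-1$. Changing $s$ outside the band does not change $\mathcal W_m(s)$, so we may assume that $\mathcal P(s)$ has just $J$ elements. Lemma 2.2, with $2m$ in place of $m$ and $L=\log(3+J)$, gives the upper bound.

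For the lower bound we use functions with at most two nonzero coefficients besides $c_0$. For them the denominator is at most $9m^2/n$. Let $N_0$ correspond to $\varepsilon=1/2$, and let $\eta\le1/32$ be a small absolute constant.

If $J<2N_0$, apply Lemma 2.1(a) with $k=m$ and $\tau=\eta/\sqrt n$.

Otherwise choose $N=\lceil J/2\rceil$ elements $k_i$ of $\mathcal P(s)\cap[m,2m-2]$ that differ pairwise by at least two. Put

$$\tau=\eta\sqrt{(\log N)/n}\le\eta/(2m).$$

Then $f_i=\phi_0+s_{k_i}\tau\chi_{k_i}$ belongs to $\mathcal W_m(s)$, and Lemma 2.1(b) gives a risk $\gtrsim m^2(\log N)/n$. $\square$

If $n\ge m^4\log(m+2)$, the functions used for this lower bound are nonnegative, since they satisfy $\sum_{\nu\ge1}\omega_\nu|c_\nu|\le1$.

**Theorem 2.4.** *Assume (1.1), and let $\log(2+J_m(s))\asymp(\log m)^\beta$ as $m\to\infty$, for some $\beta\in[0,1]$. Then*

$$R_n\big(\mathcal F^p_{a,C}(s)\big)\asymp\Big(\frac{(\log n)^\beta}{n}\Big)^{a/(a+1)}.$$

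Every subset of the positive integers equals $\mathcal P(s)$ for some $s$, so every $\beta$ occurs. Alternating signs give $\beta=0$, and constant signs give $\beta=1$.

*Proof.* Let $m=\lfloor(n/(\log n)^\beta)^{1/(2a+2)}\rfloor$. The asserted rate is of order $m^{-2a}$.

Apply Lemma 2.2 with $L$ equal to a sufficiently large multiple of $(\log n)^\beta$, so that $e^L\ge2+J_j(s)$ for all $j\le2m$. Summing over dyadic bands shows that the first two terms are $O(m^2/n)=O(m^{-2a})$. The last term is at most $C^2m^{-2a}$. Since $2-p-ap>0$, the third term is at most

$$\sum_{1\le\nu\le m}|c_\nu|^p(L\nu^2/n)^{1-p/2}\le C^p(L/n)^{1-p/2}m^{2-p-ap}\asymp m^{-2a}.$$

For the lower bound take $\tau=\eta m^{-a-1}$ with a small constant $\eta$. If $\beta=0$, apply Lemma 2.1(a) with $k=m$. If $\beta>0$, apply Lemma 2.1(b) to $\lceil J_m(s)/2\rceil$ disjoint pairs, as in the preceding proof. For small $\eta$ the hypotheses of the lemma hold and the functions belong to $\mathcal F^p_{a,C}(s)$. The resulting bound is of order $m^2\tau^2\asymp m^{-2a}$. $\square$

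## 3. THE RESULT FOR UNKNOWN SIGNS

Put $q=(a+1)p$, so that $p<q<2$ under (1.1). For a summable real sequence $w$ on $\mathbb Z$, define

$$I(w)=\int_0^{\pi/2}\frac{|P_w(u)|^2}{\sin u}\,du.$$

This quantity measures the information carried by a cluster of coefficients of shape $w$ at a high frequency. With $e_j$ denoting the unit sequences, a pair has shape $e_0-e_1$, and $I(e_0-e_1)=4$. Parseval's identity reads

$$\sum_jv_jw_j=\frac2\pi\operatorname{Re}\int_0^{\pi/2}P_w\overline{P_v}\,du.\tag{3.1}$$

The exact constant comes from a sharp inequality for which pairs are the only extremals.

**Lemma 3.1.** *Let $p$ and $a$ be as in (1.1), and let $B>0$. If $w\in\ell_p(\mathbb Z)$ is real and $I(w)\le4B$, then*

$$\|w\|_2^2\le2^{1-2/q}\,\|w\|_p^{2/(a+1)}B^{a/(a+1)}.$$

*For $w\ne0$, equality holds if and only if $w=\pm\sqrt B(e_j-e_{j+1})$ for some $j$.*

*Proof.* By homogeneity, assume $B=1$ and $w\neq0$. Write $Q=\|w\|_2^2$, $\Sigma=\|w\|_p^p$ and $S=\|w\|_1/2$.

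As $P_w$ is continuous and $I(w)<\infty$, we have $\sum_jw_j=0$. The positive and negative parts of $w$ thus have mass $S$ each. Hence $Q\le2S^2$ and $\Sigma\ge2S^p$, so

$$Q/2\le(\Sigma/2)^{2/p}.\tag{3.2}$$

We shall show that $Q\le2S$, using three consequences of $I(w)\le4$.

First, (3.1) gives $Q\le8/\pi$.

Second, (3.1) and the Cauchy-Schwarz inequality give $(\sum v_jw_j)^2\le16V(v)/\pi^2$. Taking $v=w_je_j+w_ke_k$ with $j\ne k$, we obtain

$$w_j^2+w_k^2\le\frac{16}{\pi^2}\big(1+|\rho_{j-k}|\big)<\begin{cases}2.17,&|j-k|=1,\\2,&|j-k|\ge2.\end{cases}\tag{3.3}$$

Third,

$$\sum_j\frac{w_j}{2j-1}=\int_0^{\pi/2}\operatorname{Im}\big(e^{-\mathrm iu}P_w(u)\big)\,du\le\sqrt{I(w)}\le2.\tag{3.4}$$

Let $\alpha=\max_jw_j$ and $\alpha'=-\min_jw_j$. Since $Q\le(\alpha+\alpha')S$ and $Q\le8/\pi$, we may assume that $x=\alpha+\alpha'-2>0$ and $2S<8/\pi$. Then $\alpha^2+\alpha'^2>2$, so by (3.3) the two extremes are attained at neighbouring indices. After a shift and possibly a reflection, $w_1=\alpha$ and $w_0=-\alpha'$.

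Put $D=\sum_{j\ne0,1}|w_j|$. Then

$$2S=2+x+D,\qquad D<8/\pi-2<0.55,\qquad Q\le\alpha^2+\alpha'^2+D^2.$$

Moreover, $x\le D/3$ by (3.4), and $|\alpha-\alpha'|\le D$ because $\sum_jw_j=0$.

If $D\ge1/4$, then $D-D^2\ge3/16$, and (3.3) gives $Q<2.17+D^2<2+D<2S$.

If $D<1/4$, use $2(\alpha^2+\alpha'^2)=(2+x)^2+(\alpha-\alpha')^2$ to get

$$Q-2S\le x+\frac{x^2}2+\frac32D^2-D\le D\Big(\frac13+\frac D{18}+\frac{3D}2-1\Big)\le0.$$

Thus $Q\le2S$ in all cases. Hölder's inequality gives $2S\le\Sigma^{1/(2-p)}Q^{(1-p)/(2-p)}$, and hence $Q\le\Sigma$. Combining this with (3.2) and $1<2/q<2/p$, we find

$$Q/2\le\min\{\Sigma/2,(\Sigma/2)^{2/p}\}\le(\Sigma/2)^{2/q},$$

which is the asserted inequality.

Equality forces $\Sigma=Q=2$. Then $S=1$ and $Q=2S^2$, so $w=e_j-e_k$. By (3.3), $|j-k|=1$. The converse is immediate. $\square$

**Theorem 3.2.** *Under (1.1), as $n\to\infty$,*

$$R_n(\mathcal F^p_{a,C})=(1+o(1))\;2^{1-\frac2{p(a+1)}}\;C^{\frac2{a+1}}\left(\frac{\pi^2\log n}{8(a+1)\,n}\right)^{\frac a{a+1}}.$$

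*The same formula holds for the subclass on which all $c_\nu\ge0$.*

*Proof.* Put

$$\tau_n^2=\frac{\pi^2\log n}{8(a+1)n},\qquad\Omega=\tau_n^{-1/(a+1)}.$$

Then $4n\tau_n^2/\pi^2\sim\log\Omega$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and let $\tau=(1-\varepsilon)\tau_n$. Let $m'$ be the largest integer with $2(\omega_{m'}^{a+1}\tau)^p\le C^p$, and put $m=\lceil(1-\varepsilon)m'\rceil$.

The functions $\phi_0+\tau\chi_k$, for $k=m,m+2,\dots$ with $k<m'$, belong to $\mathcal F^p_{a,C}$ and have nonnegative coefficients. Their number $N$ satisfies $\log N\sim\log\Omega$. For large $n$, Lemma 2.1(b) gives the lower bound

$$2(1-\varepsilon)\omega_m^2\tau^2\sim2(1-\varepsilon)^3\big(2^{-1/p}C\big)^{2/(a+1)}\tau^{2a/(a+1)}.$$

Now let $\varepsilon\to0$.

*Upper bound.* We now use the normalization $w=\theta/\tau_n$, $Z=Y/\tau_n$, $\zeta=Z-w$ and $x_\nu=\omega_\nu/\Omega$. The constraint defining the class becomes

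$$\sum_{\nu\ge1}x_\nu^q|w_\nu|^p\le C^p,\tag{3.5}$$

and the loss equals $\tau_n^{2a/(a+1)}\sum_\nu x_\nu^2(\hat w_\nu-w_\nu)^2$. We bound the expectation of the last sum. Fix $T\ge2$, which will tend to infinity after $n$.

*Step 1: high and low frequencies.* For $x_\nu>T$, put $\hat w_\nu=0$. By (3.5), these indices contribute at most $C^2T^{-2a}$.

For $x_\nu<1/T$, put $\hat w_\nu=Z_\nu\mathbf 1\{|Z_\nu|>2A\}$. By (2.1) and (2.2), the constant $A=A(a)$ can be chosen so that $\Pr(|\zeta_\nu|>A)=O(n^{-2})$.

When $|\zeta_\nu|\le A$, the squared error is at most $9\min(w_\nu^2,A^2)\le9A^{2-p}|w_\nu|^p$. The error is always at most $|\zeta_\nu|+2A$, so the opposite event adds $O(1/n)$ to its second moment. There are $O(\sqrt n)$ such indices. By (3.5), they contribute at most $9A^{2-p}C^pT^{q-2}+o(1)$.

*Step 2: the estimator at the remaining frequencies.* Let $\mathcal B=\{k:1/T\le x_k\le T\}$ and $H=\lfloor\log\log\log n\rfloor$. Let $\mathcal V$ be the set of nonzero integer sequences supported in $[-H,H]$ and bounded by $H$ in absolute value. Put

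$$\hat\kappa=1+\sum_{1\le\nu\le H}\omega_\nu|Y_\nu|.$$

Since $\sum_{\nu>H}|c_\nu|\le CH^{-a}$, we have $\hat\kappa-\kappa\to0$ in probability, uniformly over the class.

Keep $k\in\mathcal B$ if, for **some** $v\in\mathcal V$,

$$|\langle v,Z\rangle_k|>\Big(1+\frac2T\Big)\frac4\pi\sqrt{\hat\kappa V(v)}.\tag{3.6}$$

Put $\hat w_k=Z_k$ for the kept indices and $\hat w_k=0$ for the others. Finally, project $(\hat w_k)_{k\in\mathcal B}$ onto the ball $\sum_{\mathcal B}x_k^2z_k^2\le C^2T^{2a}$, in the norm defining that ball.

By (3.5), the ball contains the true vector. So the projection does not increase the loss on $\mathcal B$, and it makes that loss bounded. It therefore suffices to bound in probability the loss before projection, along an arbitrary sequence $f_n\in\mathcal F^p_{a,C}$. We may pass to subsequences.

*Step 3: the kept indices.* Because $\sum_{d\in\mathbb Z}\rho_d=0$, we have

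$$V(v)=\sum_{d\ge1}|\rho_d|\sum_j(v_{j+d}-v_j)^2\ge\frac23\qquad(v\in\mathcal V).$$

By (2.1), uniformly in $v\in\mathcal V$ and $k\in\mathcal B$,

$$\operatorname{Var}\langle v,\zeta\rangle_k\le(1+o(1))\frac{2\kappa V(v)}{n\tau_n^2}.$$

Since $\|v\|_1=O(H^2)$, the term with $\|h\|_\infty$ in (2.2) is negligible, and

$$\Pr\Big(|\langle v,\zeta\rangle_k|>\Big(1+\frac1T\Big)\frac4\pi\sqrt{\kappa V(v)}\Big)\le\Omega^{-(1+1/T)^2+o(1)}.$$

There are $\Omega^{1+o(1)}$ choices of $(v,k)$, so with probability tending to one none of these events occurs. Comparing with (3.6), we see that with probability tending to one every kept $k$ satisfies

$$\sum_{|j|\le H}|w_{k+j}|\ge\frac1{2TH}.$$

By (3.5), the sum of $|w_\nu|$ over $x_\nu\ge1/(2T)$ is bounded. So the last inequality defines a nonrandom set of $O(H^2)$ indices in $\mathcal B$. As $E\zeta_k^2=O(1/\log n)$, the kept indices contribute $o_P(1)$.

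*Step 4: the discarded indices.* Fix $\delta>0$. The discarded indices with $|w_k|\le\delta$ contribute at most $T^{2-q}\delta^{2-p}C^p$.

The number of $k\in\mathcal B$ with $|w_k|>\delta$ is bounded. Along a subsequence, they all lie within a fixed distance $r$ of finitely many indices $k_i=k_i(n)\in\mathcal B$ whose mutual distances tend to infinity. We may also assume that

$$x_{k_i}\to y_i,\qquad w_{k_i+j}\to w^i_j\quad(j\in\mathbb Z),\qquad\kappa\to\kappa_0.$$

Put $z=3^a(\kappa_0-1)$. The indices $\nu\le H$ contribute at least

$$\Big(3^a\sum_{1\le\nu\le H}|c_\nu|\Big)^p\to z^p$$

to the sum in (3.5). By Fatou's lemma and subadditivity,

$$\sum_iy_i^q\|w^i\|_p^p\le C^p-z^p\le(C-z)^p.\tag{3.7}$$

Let $B=(1+2/T)^2\kappa_0$, and suppose that $I(w^i)>4B$. We claim that some finitely supported integer sequence $v$ satisfies

$$\Big(\sum_jv_jw_j^i\Big)^2>\frac{16}{\pi^2}BV(v).\tag{3.8}$$

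If not, the reverse inequality extends to all finitely supported real $v$, by homogeneity and continuity. Using (3.1) and Fejér's theorem, we may then replace $P_v$ by $P_{w^i}/(|\sin u|+\eta)$, for any $\eta>0$. This gives

$$\int_0^{\pi/2}\frac{|P_{w^i}(u)|^2}{\sin u+\eta}\,du\le4B,$$

and letting $\eta\to0$ contradicts $I(w^i)>4B$.

For large $n$, all shifts by at most $r$ of the sequence in (3.8) belong to $\mathcal V$. The noise in these finitely many statistics is $o_P(1)$. So, with probability tending to one, all indices of $\mathcal B$ within distance $r$ of $k_i$ are kept.

Only the clusters with $I(w^i)\le4B$ remain. By Lemma 3.1, (3.7) and $2/q>1$, they contribute asymptotically at most

$$\sum_{i:\,I(w^i)\le4B}y_i^2\|w^i\|_2^2\le2^{1-2/q}B^{\frac a{a+1}}\sum_i\big(y_i^q\|w^i\|_p^p\big)^{2/q}\le2^{1-2/q}\big\{B^a(C-z)^2\big\}^{\frac1{a+1}}.$$

Since $C\le1$,

$$\kappa_0^a(C-z)^2\le C^2\exp\big(a3^{-a}z-2z/C\big)\le C^2.$$

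Let $\delta\to0$ and add the contributions from Steps 1 and 3. The upper limit of the normalized maximal risk is at most

$$2^{1-2/q}C^{\frac2{a+1}}\Big(1+\frac2T\Big)^{\frac{2a}{a+1}}+C^2T^{-2a}+9A^{2-p}C^pT^{q-2}.$$

Letting $T\to\infty$ proves the theorem. $\square$

For the ellipsoids of [5, 14], the excess information in a single singular function affected only the proof of the lower bound. On sparse classes an estimator can use it. Indeed, every function $\phi_0+c\phi_k$ in $\mathcal F^p_{a,C}$ is covered by Theorem 2.3(a), so under (1.1) a lower bound built from such functions cannot exceed the order $n^{-a/(a+1)}$. Pairs give the missing logarithm and the exact constant. Knowing that the coefficients are nonnegative leaves all pairs available and brings no asymptotic gain, whereas knowing that they alternate removes the logarithm. We have not determined the exact constant for alternating signs, for $C>1$, or for $1<p<2$.
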